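\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hd}{H_{\mathrm{diag}}}
\newcommand{\norm}[1]{\|#1\|}
\begin{document}

\title{Decentralized Feedback Optimization Beyond Weak Coupling:\\ Exact Stabilizability for Linear Plants and the Cost of Scalability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensitivity decoupling makes feedback optimization communication-free, and its steady states are Nash equilibria. Existing stability guarantees rest on weak coupling or monotonicity. We remove both requirements for stable linear plants with scalar agents, interval input constraints, and separable convex costs with given curvature bounds. Every agent passes its gradient step through the same bank of moving averages. This loop can be made globally exponentially stable for all such costs and constraints if and only if the equilibrium is always unique, that is, if and only if one explicit matrix has positive principal minors. Let $\chi$ be a resolvent bound that quantifies this condition, and let $\kappa$ be the condition number of the problem. On the steady-state map, $O(\chi\log\kappa)$ states per agent give a time constant $\kappa^{O(\chi)}$ for any number of agents. Both costs are necessary up to the exponent of $\chi$. For large $\chi$ and $\kappa\ge\chi$, smooth time-invariant local controllers that do not know the couplings and converge at a size-independent rate need a time constant $\kappa^{\Omega(\chi^{1/9})}$ and $\Omega(\chi^{1/9}\log\kappa/\log\chi)$ states. The same averaging applies to general inexact sensitivities, and it converges linearly in every convex game whose pseudo-gradient is a Lipschitz uniform P-function.
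\end{abstract}

\section{Introduction}
Power grids and other large infrastructures must be kept at efficient operating points under disturbances that are not measured. Feedback optimization does so by running a gradient method in closed loop with the plant \cite{survey}. The gradient involves the whole input-output sensitivity matrix, so the agents of a network must know their cross-couplings and exchange data at every step.

Wang, He, Belgioioso, Bolognani, and D\"orfler \cite{source} proposed to keep only the diagonal of this matrix. Their controller needs no communication, and its stationary points are the Nash equilibria of a convex game. They prove stability under a weak-coupling inequality, which makes the game strongly monotone. Strong monotonicity, possibly in a weighted norm, also underlies the robustness tests of \cite{colombino} for general inexact sensitivities. These conditions are only sufficient. They leave open which plants admit sensitivity decoupling at all, and whether it can remain scalable under strong coupling.

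Uniqueness of equilibria is governed by a much weaker property, the positivity of principal minors, or P-property \cite{gale,cottle,facchinei}. Convergence results for the standard dynamics need more; see \cite{parise} for network games. For the closely related firing-rate dynamics, diagonal stability is now known to suffice \cite{lds}, while even Hurwitz stability of all principal submatrices does not \cite{counter}. The classical remedy of Fisher and Fuller \cite{fisher} and McFadden \cite{mcfadden} ranks the agents and gives each its own time scale, so the number of time scales grows with the network. Memory is another remedy. It enlarges the convergence region of linear iterations \cite{varga} and can stabilize mixed equilibria locally \cite{toonsi}. Anchored iterations converge globally for certain expansive maps with Lipschitz constant below $\sqrt2$ \cite{diakonikolas}.

We show that a finite memory, identical for all agents, closes the gap between uniqueness and global stability. The setting is that of \cite{source}, with interval input constraints added.
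\begin{enumerate}
\item The averaged controller can be tuned to stabilize all admissible problems if and only if one matrix is a P-matrix. Otherwise some admissible problem has two equilibria. An analogous equivalence holds for any inexact sensitivity (Theorem~\ref{th:exact}).
\item The memory and the rate are bounded in terms of two conditioning parameters and, for dynamic plants, norm bounds on the dynamics. The number of agents does not enter (Theorems~\ref{th:alg} and~\ref{th:lti}).
\item The same scheme solves every convex game with a Lipschitz uniform P pseudo-gradient (Theorem~\ref{th:game}). We know of no earlier uncoupled method with a dimension-free linear rate on this class.
\item Our worst-case time constant is exponential in the coupling parameter $\chi$, and our memory is linear in it. With a power of $\chi$ in its place, both are unavoidable for smooth time-invariant local controllers that do not know the couplings and have a size-independent rate (Theorem~\ref{th:lower}).
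\end{enumerate}
As in \cite{source}, the limit is the Nash equilibrium, which in general differs from the global optimum.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
Fix $p\in[1,\infty]$. Unless stated otherwise, $\norm{\cdot}$ is the $\ell_p$ norm or the operator norm it induces. No numerical constant below depends on $p$. The set $\D[a,b]$ consists of the diagonal matrices with diagonal entries in $[a,b]$. We write $\Hd$ for the diagonal part of $H$ and $\Pi_U$ for the Euclidean projection onto $U$. A \emph{P-matrix} is a square matrix whose principal minors are all positive.

\subsection{Problem Formulation}
Consider $N$ agents acting on the linear time-invariant (LTI) plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k+d,
\end{equation}
where $A$ is Schur stable and $d$ is constant and unknown. Agent $i$ chooses $u_i$ in a nonempty closed interval $U_i$, possibly unbounded, and measures $y_i\in\R$. Let $U=\prod_iU_i$, $H_x=(I-A)^{-1}B$, and $H=CH_x+D$. At steady state, $y=Hu+d$.

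\begin{assumption}\label{as:cost}
Constants $0<m_u\le L_u$ and $0\le m_y\le L_y$ with $L_y>0$ are given. The cost of agent $i$ is $\Phi_i^{(1)}(u_i)+\Phi_i^{(2)}(y_i)$. The first term is $m_u$-strongly convex and $L_u$-smooth. The second is $m_y$-strongly convex (convex if $m_y=0$) and $L_y$-smooth.
\end{assumption}

We write $\Phi^{(1)}$ and $\Phi^{(2)}$ for the sums over $i$, and we set $\beta=L_y/m_u$. An \emph{admissible problem} is any choice of such costs, of the intervals $U_i$, and of $d$.

\section{Design of the Decentralized Controller}
\subsection{Averaged Controller}
Let $\hat H$ be the sensitivity used by the controller. The decentralized choice is $\hat H=\Hd$, but the analysis allows any $\hat H\in\R^{N\times N}$. Choose $\eta>0$, $\varepsilon\in(0,1]$, and positive weights $w_1,\dots,w_q$ that sum to one. The controller has state $z=(z^1,\dots,z^q)\in U^q$ and reads
\begin{subequations}\label{eq:ctrl}
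\begin{align}
u_k&=\textstyle\sum_{j=1}^q w_jz_k^j,\label{eq:mix}\\
\tau_k&=\Pi_U\big[u_k-\eta\big(\nabla\Phi^{(1)}(u_k)+\hat H^\top\nabla\Phi^{(2)}(y_k)\big)\big],\\
z_{k+1}^j&=(1-a_j)z_k^j+a_j\tau_k,\qquad a_j=\varepsilon\,4^{1-j}.\label{eq:avg}
\end{align}
\end{subequations}
If $\hat H=\Hd$, agent $i$ stores $q$ numbers and uses only $y_i$, $H_{ii}$, $U_i$, and its own cost. The input stays in $U$. For $q=1$, $\varepsilon=1$, and $U=\R^N$, we recover the controller of \cite{source}.

\subsection{A Game-Theoretic Characterization}
Define
\[
F(u)=\nabla\Phi^{(1)}(u)+\hat H^\top\nabla\Phi^{(2)}(Hu+d),\qquad T(u)=\Pi_U[u-\eta F(u)].
\]
A \emph{stationary point} is a fixed point of $T$, or equivalently a point $u\in U$ with $F(u)^\top(u'-u)\ge0$ for all $u'\in U$. The equilibria of \eqref{eq:plant}--\eqref{eq:ctrl} are the states $z^1=\dots=z^q=u$, $x=H_xu$ with $u$ stationary. For $\hat H=\Hd$, the stationary points are the Nash equilibria of the game in which each agent minimizes its own steady-state cost \cite{source}.

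\begin{theorem}\label{th:exact}
Fix the plant \eqref{eq:plant}, the matrix $\hat H$, and the constants of Assumption~\ref{as:cost}. The following are equivalent.
\begin{enumerate}
\item[(a)] $I+K\hat H^\top QH$ is nonsingular for all $K\in\D[0,1/m_u]$ and $Q\in\D[m_y,L_y]$.
\item[(b)] Every admissible problem has exactly one stationary point.
\item[(c)] One choice of $\eta,\varepsilon,q,w$ makes \eqref{eq:plant}--\eqref{eq:ctrl} globally exponentially stable for every admissible problem.
\end{enumerate}
For $\hat H=\Hd$, they hold if and only if $M=I+\beta\Hd H$ is a P-matrix.
\end{theorem}

\begin{proof}
The main implication, (a)$\Rightarrow$(c), is Theorem~\ref{th:lti} below. The remaining steps are standard in complementarity theory \cite{cottle}. The description of the equilibria gives (c)$\Rightarrow$(b).

Suppose that (a) fails, so that $v=-Kg$ with $g=\hat H^\top QHv$ and $v\ne0$. Take the costs $\frac12(m_uu_i^2+Q_{ii}y_i^2)$ and $d=0$. Then $v_iF_i(v)=K_{ii}g_i^2(m_uK_{ii}-1)\le0$. Hence the interval $U_i=\{t:F_i(v)(t-v_i)\ge0\}$ contains both $0$ and $v_i$. Both $0$ and $v$ are stationary, so (b) fails.

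For $\hat H=\Hd$, the matrices in (a) are exactly $I-\Theta+\Theta M$ with $\Theta\in\D[0,1]$. Their determinant is affine in each $\Theta_{ii}$. It equals $1$ at $\Theta=0$, and its values at the other vertices are the principal minors of $M$. It therefore has no zero if and only if these minors are positive.
\end{proof}

When (a) fails, no controller that retains the stationary points as equilibria can be globally asymptotically stable for all admissible problems.

\begin{remark}
The weak-coupling hypothesis of \cite{source} is $L_y\sigma_{\max}(H-\Hd)\sigma_{\max}(H)<m_u+m_y\sigma_{\min}^2(H)$. Since $v^\top\Hd Hv=\norm{Hv}_2^2-((H-\Hd)v)^\top Hv$, it implies $M+M^\top\succ0$. It is thus a special case of the P-matrix condition.
\end{remark}

\section{Performance Analysis}
For $\chi\ge1$ and $\kappa\ge2$, we call the plant \emph{$(\chi,\kappa)$-conditioned} if
\begin{equation}\label{eq:cond}
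\norm{(I+K\hat H^\top QH)^{-1}}\le\chi,\qquad L_u+L_y\norm{\hat H^\top}\norm{H}\le\kappa m_u
\end{equation}
for all $K$ and $Q$ as in (a). By compactness, (a) holds if and only if such numbers exist. For $\hat H=\Hd$, the smallest $\chi$ is the error-bound constant of Chen and Xiang \cite{chen} for $M$. We tune the controller by
\begin{equation}\label{eq:tune}
\eta=\frac1{\kappa m_u},\qquad q=\lceil16\chi\ln\kappa\rceil,\qquad w_j=\frac{\kappa^{-(j-1)/q}-\kappa^{-j/q}}{1-\kappa^{-1}}.
\end{equation}

\subsection{Interconnection with an Algebraic Plant}
Let $\theta_0=0$ and $\theta_j=w_1+\dots+w_j$. In place of monotonicity we use the property
\begin{equation}\label{eq:homotopy}
4w_l\norm{T(u)-T(u')}\le\norm{u-u'-\theta_j(T(u)-T(u'))}\qquad(u,u'\in U,\ 0\le j<l\le q).
\end{equation}
It asks that the maps $I-\theta_jT$ have well-behaved inverses, and it allows $T$ to be strongly expansive.

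\begin{lemma}\label{le:hom}
Under \eqref{eq:cond} and \eqref{eq:tune}, every admissible problem satisfies \eqref{eq:homotopy}.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:hom}.
\end{proof}

The next lemma is the core of the analysis. If the $j-1$ fastest averages have settled and the slower ones are frozen, \eqref{eq:homotopy} makes the loop seen by the $j$-th average a contraction. The controller thus carries out all stages of the classical method of continuity at once. A ratio of $4$ between consecutive time scales turns out to be enough.

\begin{lemma}\label{le:avg}
Let $U$ be a nonempty closed convex set in a finite-dimensional space with any norm, and let $T:U\to U$ satisfy \eqref{eq:homotopy}. Then $T$ has a unique fixed point $u_\infty$. With $|z|=\max_j\norm{z^j-u_\infty}$, there are functions $V,W$ on $U^q$ such that
\begin{equation}\label{eq:sandwich}
|z|\le V(z)\le2^{q+1}|z|,\qquad W(z)\ge4^{1-q}V(z).
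\end{equation}
Moreover, for any $\tau_k\in U$ and $\nu_k=\norm{\tau_k-T(u_k)}$, the recursion \eqref{eq:mix}, \eqref{eq:avg} satisfies
\begin{align}
V(z_{k+1})&\le V(z_k)-\tfrac\varepsilon8W(z_k)+\tfrac52\varepsilon\nu_k,\label{eq:decrease}\\
\norm{u_{k+1}-u_k}&\le\varepsilon\big(\tfrac32W(z_k)+2\nu_k\big).\label{eq:move}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:avg}.
\end{proof}

\begin{theorem}\label{th:alg}
Let \eqref{eq:cond} and \eqref{eq:tune} hold and let $y_k=Hu_k+d$. For every admissible problem, every $\varepsilon\in(0,1]$, and every $z_0\in U^q$,
\begin{equation}\label{eq:rate}
\norm{u_k-u_\infty}\le|z_k|\le2^{q+1}\rho^k|z_0|,\qquad\rho=1-\tfrac\varepsilon2\,4^{-q}.
\end{equation}
For $\varepsilon=1$, the time constant $1/(1-\rho)$ is at most $8\kappa^{23\chi}$.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{le:hom} and~\ref{le:avg} with $\nu_k=0$, and note that $16\ln4<23$.
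\end{proof}

\subsection{Interconnection with an LTI Plant}
Choose $c_A\ge1$ and $\alpha\in(0,1)$ with $\norm{A^k}\le c_A\alpha^k$ for all $k\ge0$. Put
\[
b=c_A(1+\norm{H_x}),\qquad\Gamma=b\,\eta L_y\norm{\hat H^\top}\norm{C},\qquad\tilde x_k=x_k-H_xu_k.
\]

\begin{theorem}\label{th:lti}
Let \eqref{eq:cond} and \eqref{eq:tune} hold, and let $\varepsilon\in(0,1]$ satisfy $124\,\varepsilon\Gamma\le1-\alpha$. For every admissible problem, every $x_0$, and every $z_0\in U^q$, the closed loop \eqref{eq:plant}--\eqref{eq:ctrl} satisfies
\[
|z_k|+\frac{\norm{\tilde x_k}}{24b}\le\rho^k\Big(2^{q+1}|z_0|+\frac{c_A\norm{\tilde x_0}}{24b}\Big),\qquad\rho=1-\min\Big\{\frac{\varepsilon}{4^{q+1}},\frac{1-\alpha}2\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lti}.
\end{proof}

The condition on $\varepsilon$ does not involve $\chi$ or $q$. Adding slower averages therefore requires no further separation between the plant and the fastest average.

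\subsection{Nonlinear Games with Vector Actions}
Now let each $U_i\subseteq\R^{n_i}$ be nonempty, closed, and convex. Let $F=(F_i)$ be the pseudo-gradient of a game on $U$ in which each cost is differentiable and convex in the agent's own action. In this subsection, $\norm{u}$ is either $\norm{u}_2$ or $\max_i\norm{u_i}_2$.

\begin{theorem}\label{th:game}
Let $F$ be $L$-Lipschitz on $U$ and a uniform P-function \cite{facchinei}, that is, for some $\mu>0$,
\[
\max_i\,\langle u_i-u_i',F_i(u)-F_i(u')\rangle\ge\mu\norm{u-u'}^2\qquad(u,u'\in U).
\]
Run \eqref{eq:mix}, \eqref{eq:avg} with $\tau_k=\Pi_U[u_k-F(u_k)/L]$, $q=\lceil16L/\mu\rceil$, and $w_j=1/q$. Then \eqref{eq:rate} holds, where $u_\infty$ is the unique Nash equilibrium.
\end{theorem}
\begin{proof}
Let $T(u)=\Pi_U[u-F(u)/L]$ and $\theta\in[0,1]$. Put $v=u-u'$, $f=(F(u)-F(u'))/L$, $t=T(u)-T(u')$, and $r=v-\theta t$. Then $\norm f\le\norm v$ and $\norm t\le2\norm v$. Projections are firmly nonexpansive, so $\langle t_i,v_i-f_i\rangle\ge\theta\norm{t_i}_2^2$, that is, $\langle t_i,f_i\rangle\le\langle t_i,r_i\rangle$. Hence
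\[
\langle v_i,f_i\rangle=\theta\langle t_i,f_i\rangle+\langle r_i,f_i\rangle\le\langle v_i-r_i+f_i,r_i\rangle\le2\norm v\norm r .
\]
Maximizing over $i$ gives $\norm v\le2(L/\mu)\norm r$, and so $\norm t\le4(L/\mu)\norm r$. This implies \eqref{eq:homotopy}, and Lemma~\ref{le:avg} applies.
\end{proof}

\subsection{Limits on Rate and Memory}
We return to scalar agents and ask whether a different design could be much faster or use much less memory. Fix the costs $\frac12(u_i^2+\beta y_i^2)$ with $\beta=\kappa/4$, so that $m_u=L_u=1$ and $m_y=L_y=\beta$. Let $U=\R^N$. Let $\mathcal H_N$ be the set of $N\times N$ matrices $H$ with unit diagonal that satisfy \eqref{eq:cond} with $\hat H=I$. Consider local controllers
\begin{equation}\label{eq:general}
\xi_{i,k+1}=\varphi_i(\xi_{i,k},y_{i,k}),\qquad u_{i,k}=\pi_i(\xi_{i,k}),\qquad\xi_i\in\R^{q_i},
\end{equation}
with $C^1$ maps. The maps may depend on $i$, $N$, $\chi$, and $\kappa$, but not on $H$ or $d$. This class contains \eqref{eq:ctrl}, as well as designs that rank the agents.

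We say that the controllers \emph{achieve rate $\rho$} if the following holds for all $H\in\mathcal H_N$ and all $d$. The loop closed by $y=Hu+d$ has an equilibrium $\xi^*$ at which $u=u_\infty$, and every trajectory satisfies $\norm{\xi_k-\xi^*}\le c\rho^k\norm{\xi_0-\xi^*}$. The constant $c$ may depend on $N$, $H$, and $d$.

\begin{theorem}\label{th:lower}
Let $\kappa\ge\chi\ge2^{45}$ and $\rho\in(0,1)$. Suppose that for every $N$ some controllers \eqref{eq:general} achieve rate $\rho$. Then
\[
\frac1{1-\rho}\ge\frac12\,\kappa^{\chi^{1/9}/38}.
\]
If all these controllers have at most $q$ states each, then also
\[
q\ge\frac{\chi^{1/9}\ln\kappa}{34\ln\chi}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The constants are not optimized. Together with Theorem~\ref{th:alg}, the bounds show that, for large $\chi$ and $\kappa\ge\chi$, the best size-independent time constant is $\kappa^{\chi^{\Theta(1)}}$ and the least memory is $\chi^{\Theta(1)}\log\kappa$. In particular, no plant-independent assignment of individual step sizes gives the controller of \cite{source} a size-independent rate on these classes.

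\section{Numerical Example}
Take three agents with costs $\frac12(u_i^2+y_i^2)$ and $U=\R^3$. Let $y=Hu+d$ with $H=I+gP$, where $P$ is the cyclic permutation matrix and $g\ge0$. The weak-coupling hypothesis of \cite{source} holds exactly for $g<1$. For $g\ge4$, the controller of \cite{source} is unstable for every $\eta>0$, because $M=2I+gP$ has nonreal eigenvalues with real part $2-g/2\le0$. The principal minors of $M$ are $2$, $4$, and $8+g^3$, so Theorem~\ref{th:exact} covers every $g\ge0$.

The tuning \eqref{eq:tune} can be very conservative. Let $g=5$, $\eta=\frac12$, $q=2$, and $w_1=w_2=\frac12$. The closed-loop eigenvalues are $1+\varepsilon s$, where
\[
4(s+1)(4s+1)+5\omega(5s+2)=0,\qquad\omega^3=1.
\]
The roots are approximately $-2.456$, $-0.356$, $-0.418\pm0.065\mathrm i$, and $-0.051\pm1.288\mathrm i$. Two averages with $\varepsilon=0.03$ therefore stabilize this instance.

Large examples arise from strongly coupled cells that interact weakly. Suppose that each cell satisfies the first bound in \eqref{eq:cond} with $\chi_0$, and that the coupling $H'$ between cells satisfies $\beta\norm{\Hd H'}\le1/(2\chi_0)$. A Neumann series then shows that $\chi=2\chi_0$ works for any number of cells.

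\section{Conclusion}
For stable linear plants with separable convex costs and interval constraints, non-uniqueness of the equilibrium is the only obstruction to stabilizing sensitivity decoupling over the admissible class. Identical moving averages attain this limit at a rate that does not depend on the network size. Among smooth time-invariant local controllers that do not know the couplings and have a size-independent rate, their time constant and memory are optimal up to the exponent of $\chi$. We have not determined this exponent, which lies between $1/9$ and $1$. The lower bounds do not cover time-varying or nonsmooth controllers.

\appendices
\section{Proof of Lemma~\ref{le:hom}}\label{ap:hom}
Componentwise difference quotients of the projection and of the two gradients give
\[
T(u)-T(u')=J(u-u'),\qquad J=E(I-\eta R-\eta\hat H^\top QH),
\]
with $E\in\D[0,1]$, $R\in\D[m_u,L_u]$, and $Q\in\D[m_y,L_y]$. By \eqref{eq:cond} and \eqref{eq:tune}, $I-\eta R\in\D[0,1-1/\kappa]$ and $\norm J\le2$.

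For $\theta\in[0,1]$, let $\Lambda=I-\theta E(I-\eta R)$. Its diagonal entries are at least $1-\theta(1-1/\kappa)$, and $\Lambda\succeq\theta\eta ER$. Hence $K=\theta\eta\Lambda^{-1}E\in\D[0,1/m_u]$ and
\[
I-\theta J=\Lambda(I+K\hat H^\top QH).
\]
Since $1-\theta_j(1-1/\kappa)=\kappa^{-j/q}$, we obtain $\norm{J(I-\theta_jJ)^{-1}}\le2\chi\kappa^{j/q}$. For $l>j$,
\[
4w_l\cdot2\chi\kappa^{j/q}\le8\chi\,\frac{1-\kappa^{-1/q}}{1-\kappa^{-1}}\le\frac{16\chi\ln\kappa}{q}\le1.
\]
This proves \eqref{eq:homotopy}. \qed

\section{Proof of Lemma~\ref{le:avg}}\label{ap:avg}
\emph{Step 1: partial equilibria.} We claim that, for $j=0,\dots,q$ and $z\in U^q$, the equation
\begin{equation}\label{eq:level}
r=T\Big(\theta_jr+\sum_{l>j}w_lz^l\Big)
\end{equation}
has a unique solution $r_j(z)\in U$, and that
\begin{equation}\label{eq:lip}
\norm{r_j(z)-r_j(\bar z)}\le\tfrac14\sum_{l>j}\norm{z^l-\bar z^l}.
\end{equation}
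The argument of $T$ in \eqref{eq:level} lies in $U$ by convexity. For $j=0$, the solution is $r_0(z)=T(\sum_lw_lz^l)$.

Suppose that $r_j$ is well defined for some $j<q$, and let $\bar w=\max_{l>j}w_l$. Apply \eqref{eq:homotopy} to the arguments of $T$ that belong to $z$ and $\bar z$. This gives
\[
4\bar w\norm{r_j(z)-r_j(\bar z)}\le\Big\|\sum_{l>j}w_l(z^l-\bar z^l)\Big\|,
\]
which implies \eqref{eq:lip}. A point $r\in U$ solves \eqref{eq:level} at level $j+1$ if and only if
\begin{equation}\label{eq:nested}
r=r_j(z^1,\dots,z^j,r,z^{j+2},\dots,z^q).
\end{equation}
By \eqref{eq:lip}, the right-hand side is a $\frac14$-contraction of $U$ in $r$. Banach's theorem defines $r_{j+1}$ and completes the induction. At level $q$ the equation is $r=T(r)$. Thus $T$ has a unique fixed point $u_\infty\equiv r_q(z)$, and \eqref{eq:lip} is trivial at this level.

\emph{Step 2: the functions.} Define
\[
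e_j=\norm{z^j-r_j(z)},\qquad V=\sum_{j=1}^q2^{j-1}e_j,\qquad W=\sum_{j=1}^q2^{1-j}e_j.
\]
Then $W\ge4^{1-q}V$. By \eqref{eq:lip} and \eqref{eq:nested},
\begin{equation}\label{eq:adjacent}
\norm{r_{j-1}(z)-r_j(z)}\le e_j/4.
\end{equation}
Hence $\norm{z^j-u_\infty}\le e_j+\frac14\sum_{l>j}e_l\le V$. Conversely, $r_j(u_\infty,\dots,u_\infty)=u_\infty$, so \eqref{eq:lip} gives $e_j\le(1+\frac{q-j}4)|z|$. Summing yields $V\le(2^q+2^{q-2})|z|$, which proves \eqref{eq:sandwich}.

\emph{Step 3: one update.} Drop the time index and mark updated quantities by $+$. By \eqref{eq:adjacent},
\[
\norm{\tau-r_j(z)}\le s_j:=\nu+\tfrac14\sum_{l\le j}e_l .
\]
Exchanging the order of summation gives
\begin{equation}\label{eq:sum}
\sum_j2^{1-j}s_j\le2\nu+W/2.
\end{equation}
The update \eqref{eq:avg} satisfies
\[
\norm{z^{j+}-r_j(z)}\le(1-a_j)e_j+a_js_j,\qquad\norm{z^{j+}-z^j}\le a_j(e_j+s_j).
\]
We bound the motion of $r_j$ by \eqref{eq:lip} and obtain
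\[
e_j^+\le(1-a_j)e_j+a_js_j+\tfrac14\sum_{l>j}a_l(e_l+s_l).
\]
Multiply by $2^{j-1}$ and sum over $j$. Since $\sum_{j<l}2^{j-1}\le2^{l-1}$ and $2^{j-1}a_j=\varepsilon2^{1-j}$,
\[
V^+\le V+\varepsilon\sum_j2^{1-j}\big(\tfrac54s_j-\tfrac34e_j\big).
\]
With \eqref{eq:sum}, this is \eqref{eq:decrease}. Finally, $\norm{u^+-u}\le\varepsilon\sum_j2^{1-j}(e_j+s_j)$, and \eqref{eq:sum} gives \eqref{eq:move}. \qed

\section{Proof of Theorem~\ref{th:lti}}\label{ap:lti}
The norm $\norm x_A=\sup_{k\ge0}\alpha^{-k}\norm{A^kx}$ satisfies $\norm x\le\norm x_A\le c_A\norm x$ and $\norm{Ax}_A\le\alpha\norm x_A$. Let $X_k=\norm{\tilde x_k}_A/b$. We have
\[
y_k=Hu_k+d+C\tilde x_k,\qquad\tilde x_{k+1}=A\tilde x_k-H_x(u_{k+1}-u_k).
\]
The first identity gives $\nu_k\le\Gamma X_k$. The second, together with \eqref{eq:move}, gives
\[
X_{k+1}\le\alpha X_k+\varepsilon\big(\tfrac32W(z_k)+2\Gamma X_k\big).
\]
Put $\mathcal V_k=V(z_k)+X_k/24$. By \eqref{eq:decrease} and the bound on $\varepsilon$,
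\[
\mathcal V_{k+1}-\mathcal V_k\le-\frac{\varepsilon}{16}W(z_k)+\Big(\frac{31}{12}\varepsilon\Gamma-\frac{1-\alpha}{24}\Big)X_k\le-\frac{\varepsilon}{4^{q+1}}V(z_k)-\frac{1-\alpha}{2}\cdot\frac{X_k}{24}.
\]
Thus $\mathcal V_k\le\rho^k\mathcal V_0$, and \eqref{eq:sandwich} gives the claim. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Large P-matrices can have eigenvalues close to the negative real axis \cite{kellogg}. We need examples whose resolvent bound is only polynomial in the inverse angle. We build them from nested rings, in the spirit of the zeros of hierarchical lattice models \cite{derrida}.

\begin{lemma}\label{le:rings}
For each integer $h\ge1$ there is a real $4^h\times4^h$ matrix $G_h$ such that:
\begin{enumerate}
\item $\norm{G_h}\le1$;
\item $\norm{(I+KG_h)^{-1}}\le2^{9h-2}$ for all diagonal $K\succeq0$;
\item $G_h$ has an eigenvalue $-\lambda$ with $|\lambda|\ge2^{-h-1}$ and $0<\arg\lambda\le\pi2^{-h}$.
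\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be the $4\times4$ matrix with $S\mathbf e_a=\mathbf e_{a+1}$ for $a<4$ and $S\mathbf e_4=-\mathbf e_1$. Start from the scalars $Y_0=0$, $b_0=1$, $c_0=2$, and set
\[
Y_{h+1}=I_4\otimes Y_h+S\otimes b_hc_h^\top,\qquad b_{h+1}=\mathbf e_1\otimes b_h,\qquad c_{h+1}=2\mathbf e_4\otimes c_h.
\]
Since $\norm{b_hc_h^\top}=2^{h+1}$, we have $\norm{Y_h}\le2^{h+1}-2$. Hence $G_h=2^{-h-1}(I-Y_h)$ satisfies 1).

For 2), we show by induction that, for all $\Theta\in\D[0,1]$, the inverse $R=(I-\Theta Y_h)^{-1}$ exists and
\[
Z:=c_h^\top R\Theta b_h\in[0,2],\quad\norm{R\Theta b_h}\le15^h,\quad\norm{c_h^\top R}\le2\cdot30^h,\quad\norm R\le450^h .
\]
This holds for $h=0$. At level $h+1$, split $\Theta$ into four blocks $\Theta_a$, with associated $R_a$ and $Z_a$. Let $\hat Z=\operatorname{diag}(Z_a)$ and $\sigma=Z_1Z_2Z_3Z_4\ge0$. Both $X=\hat ZS$ and $X=S\hat Z$ satisfy $X^4=-\sigma I$ and $\norm X\le2$. Therefore
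\[
(I-X)^{-1}=\frac{I+X+X^2+X^3}{1+\sigma},\qquad\norm{(I-X)^{-1}}\le15 .
\]
With $o_a=c_h^\top v_a$, the equation $(I-\Theta Y_{h+1})v=f$ becomes
\[
v_a=R_af_a+R_a\Theta_ab_h\,(So)_a,\qquad(I-\hat ZS)o=(c_h^\top R_af_a)_{a=1}^4 .
\]
It is uniquely solvable, and $\norm o\le30^{h+1}\norm f$. Hence $\norm v\le31\cdot450^h\norm f$ and $|c_{h+1}^\top v|=2|o_4|\le2\cdot30^{h+1}\norm f$.

For $f=\Theta b_{h+1}$, the solution is $v_a=R_a\Theta_ab_h\,g_a$ with $g=(I-S\hat Z)^{-1}\mathbf e_1$. Thus $\norm v\le15^{h+1}$, and
\begin{equation}\label{eq:Z}
Z=2Z_4g_4=\frac{2\sigma}{1+\sigma}\in[0,2].
\end{equation}
This completes the induction. For $h\ge1$, it also gives $\norm R\le31\cdot450^{h-1}\le2^{9h-2}$. Now 2) follows from
\[
I+K(I-Y_h)=(I+K)(I-\Theta Y_h),\qquad\Theta=(I+K)^{-1}K.
\]

For 3), let $\mathcal P(x)=(1+x^4)/2$ and write $\mathcal P^{\circ h}$ for its $h$-th iterate. Taking $\Theta=I/t$ with $t\ge1$ in \eqref{eq:Z} gives
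\[
c_h^\top(tI-Y_h)^{-1}b_h=1/\mathcal P^{\circ h}(t/2),
\]
which is then an identity of rational functions. Define $\lambda_0=e^{\mathrm i\pi}$ and $\lambda_{h+1}=2\lambda_h^{1/4}-1$, using principal roots. Then $\mathcal P(\frac{1+\lambda_{h+1}}2)=\frac{1+\lambda_h}2$, so $\mathcal P^{\circ h}(\frac{1+\lambda_h}2)=0$. Hence $1+\lambda_h$ is an eigenvalue of $Y_h$, and $-2^{-h-1}\lambda_h$ is an eigenvalue of $G_h$.

If $|x|\ge1$ and $\phi=\arg x\in(0,\pi/4]$, then $2-1/x$ has real part at least $1$ and imaginary part in $(0,\phi]$. So $2x-1=x(2-1/x)$ has modulus at least $1$ and argument in $(0,2\phi]$. By induction, $|\lambda_h|\ge1$ and $0<\arg\lambda_h\le\pi2^{-h}$.
\end{proof}

We now prove the theorem. Let $h=\lfloor\frac19\log_2\chi\rfloor$, so that $\frac12\chi^{1/9}\le2^h\le\chi^{1/9}$.

\emph{Step 1: test plants.} For $N=2n$ and $G\in\R^{n\times n}$, let
\[
H(G)=\begin{bmatrix}I&-I\\G-I&I\end{bmatrix}.
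\]
We use matrices $G$ that vanish outside one principal block, placed on any set of indices. This block is either the scalar $s$ or the matrix $sG_h$, with $s\in[0,1]$. We check that $H(G)\in\mathcal H_N$. The diagonal is the identity, and $1+\beta\norm{H(G)}\le1+3\kappa/4\le\kappa$.

Let $K=\operatorname{diag}(K_1,K_2)\succeq0$ be diagonal and put $\Lambda=(I+K_1+K_2)^{-1}$. By elimination, $(I+KH(G))v=f$ implies
\begin{equation}\label{eq:elim}
(I+\Lambda K_1K_2G)v_1=\Lambda\big((I+K_2)f_1+K_1f_2\big),\qquad v_2=(I+K_2)^{-1}\big(f_2+K_2(I-G)v_1\big).
\end{equation}
The first right-hand side is an entrywise convex combination of $f_1$ and $f_2$, so its norm is at most $\norm f$. Lemma~\ref{le:rings} gives $\norm{v_1}\le2^{9h-2}\norm f$, and this bound is immediate for the scalar block. Also $\norm{v_2}\le\norm f+2\norm{v_1}$. Thus $\norm v\le2^{9h}\norm f\le\chi\norm f$.

\emph{Step 2: linearization.} For $H(0)$ and $d=0$, the equilibrium $\xi^*$ has $u=y=0$. It is therefore an equilibrium for every $H(G)$ with $d=0$, and by global convergence it is the only one. Let $\mathcal A_G$ be the closed-loop Jacobian at $\xi^*$. Differentiating the rate inequality gives $\norm{\mathcal A_G^k}\le c\rho^k$. Hence $\det(I-\zeta\mathcal A_G)\ne0$ on the disc $\Omega=\{|\zeta|<1/\rho\}$.

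Under $H(0)$, the network splits into the pairs $(a,n+a)$. Let $\psi_a(\zeta)$ be the linearized closed-loop transfer function from $d_{n+a}$ to $-u_a$, where $\zeta$ is the unit delay. It is real rational of degree at most $q_a+q_{n+a}$, holomorphic on $\Omega$, and zero at $\zeta=0$. By the implicit function theorem, $\psi_a(1)$ is the derivative of the equilibrium value of $-u_a$ with respect to $d_{n+a}$. The equilibrium input solves $(I+\beta H(0))u=-\beta d$, so \eqref{eq:elim} gives
\[
\psi_a(1)=\frac{\beta^2}{1+2\beta}\ge\frac\kappa{12}.
\]
Passing from $H(0)$ to $H(G)$ feeds $G(u_1,\dots,u_n)^\top$ back into these disturbance channels. With $\Psi=\operatorname{diag}(\psi_a)$, we obtain $\det(I-\zeta\mathcal A_G)=\det(I-\zeta\mathcal A_0)\det(I+\Psi(\zeta)G)$. Therefore
\begin{equation}\label{eq:nonzero}
\det(I+\Psi(\zeta)G)\ne0\qquad(\zeta\in\Omega).
\end{equation}

\emph{Step 3: many pairs behave alike.} With scalar blocks, \eqref{eq:nonzero} shows that each $\psi_a$ omits $(-\infty,-1]$. Since $\psi_a(0)=0$, Montel's theorem shows that these functions, taken over all $N$, are relatively compact in the metrizable topology of locally uniform convergence on $\Omega$. Let $N\to\infty$. By the pigeonhole principle, along a subsequence we can select $4^h$ distinct pairs whose functions converge to a common limit $\psi$.

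Place the block $sG_h$ on these pairs. The determinants in \eqref{eq:nonzero} equal $1$ at $\zeta=0$, so Hurwitz's theorem gives $\det(I+s\psi G_h)\ne0$ on $\Omega$ for every $s\in[0,1]$. Thus $\psi$ omits the ray
\[
\mathcal L=\{t/\lambda:t\ge1\},
\]
where $\lambda$ is as in Lemma~\ref{le:rings}. Moreover, $\psi$ is real on the real axis, $\psi(0)=0$, and $\psi(1)\ge\kappa/12$, because $1\in\Omega$. If all $q_i\le q$, then $\psi$ is rational of degree at most $2q$. To see this, normalize the coefficient vectors and pass to a further subsequence.

\emph{Step 4: the rate.} We use the hyperbolic metric, as in the gain-margin theory of \cite{tannenbaum}. Let $g$ be a holomorphic map from the unit disc into a simply connected domain $O\ne\mathbb C$. The Schwarz--Pick lemma and Koebe's one-quarter theorem give
\[
(1-|t|^2)|g'(t)|\le4\operatorname{dist}(g(t),\partial O).
\]
Apply this with $g(t)=\psi(t/\rho)$ and $O=\mathbb C\setminus\mathcal L$. Define
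\[
f(x)=g(\tanh(x/2)),\qquad0\le x\le x_1:=\ln\frac{1+\rho}{1-\rho}.
\]
Then $|f'|\le2\operatorname{dist}(f,\mathcal L)$, $f(0)=0$, and $f(x_1)\ge\kappa/12>2^{h+1}$. Let $x_0$ be the last point of $[0,x_1]$ at which $f=2^{h+1}$. On $[x_0,x_1]$, the point $fe^{-\mathrm i\arg\lambda}$ lies on $\mathcal L$, so $\operatorname{dist}(f,\mathcal L)\le\pi2^{-h}f$. Consequently,
\begin{equation}\label{eq:slope}
|(\ln f)'|\le\delta:=4\pi\chi^{-1/9}\quad\text{on }[x_0,x_1],\qquad\int_{x_0}^{x_1}(\ln f)'\,dx\ge\ln\frac{\kappa^{8/9}}{24}\ge\frac13\ln\kappa .
\end{equation}
Hence $\ln\frac2{1-\rho}\ge x_1\ge\chi^{1/9}\ln\kappa/(12\pi)$. Since $12\pi<38$, the first bound follows.

\emph{Step 5: the memory.} Suppose that all $q_i\le q$. Then $f$ is a rational function of $e^x$ of degree at most $2q$. It has at most $4q$ nonzero finite zeros and poles $\gamma_j$, counted with multiplicity. For some integer $n_0$,
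\[
(\ln f)'(x)=n_0+\sum_j\pm\frac{e^x}{e^x-\gamma_j}.
\]
Each fraction lies within $B_j(x)=1/(e^{|x-\ln|\gamma_j||}-1)$ of $0$ or of $1$. Since $\chi\ge2^{45}$, we have $\delta<\frac12$. So on $[x_0,x_1]$ the integer nearest to $(\ln f)'$ is $0$, and
\[
|(\ln f)'|\le\min\Big\{\delta,\sum_jB_j\Big\}\le\sum_j\min\{\delta,B_j\}.
\]
The integral of each summand over $\R$ equals
\[
2\delta\ln(1+1/\delta)+2\ln(1+\delta)\le2\delta\ln(e+e/\delta)\le\tfrac29\,\delta\ln\chi .
\]
With \eqref{eq:slope}, this gives $\frac13\ln\kappa\le\frac89q\delta\ln\chi$. Since $32\pi/3<34$, the second bound follows. \qed

\end{document}
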